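# When Are Martingale Posteriors for Discretely Observed Diffusions Bayesian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martingale posteriors have been proposed as a fast substitute for Markov chain Monte Carlo (MCMC) when a diffusion is observed at low frequency. We determine when they reproduce Bayesian inference. For a general smooth sequential model, and any resampling scheme obeying a pathwise moment condition, we find the Lebesgue decomposition of the law of the scheme with respect to the Bayesian law of parameter and data. The absolutely continuous part is exactly the event on which one explicit series converges. This series measures the departure of the scheme from plug-in simulation and from a Newton update by the exact score. Neither stationarity nor ergodicity is assumed. The bridge method of Yao, Jasra and Jiang falls on the singular side, even without time discretization. We then construct a one-pass method whose limit always exists. Started near the true parameter, it merges in total variation with the exact Bayesian posterior, jointly for the parameter and the whole future of the process, using polylogarithmically many simulations per observation. This covers multivariate diffusions with parameters in both coefficients, including null recurrent ones.

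**Keywords:** Martingale Posteriors, Diffusion Processes, Absolute Continuity, Merging of Opinions, Non-Ergodic Inference.

## 1 Introduction

Consider the diffusion
$$
dX_t=\mu_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d,\quad \theta\in\mathbb R^p, \tag{1.1}
$$
recorded at times $1,\dots,T$. Its unit-time transition density $f_\theta(y|x)$ is rarely available. Bayesian inference for $\theta$ therefore usually relies on MCMC with imputed paths [20, 21], which is costly for long series.

A martingale posterior [8] avoids MCMC. One simulates future observations, updates an estimate $\theta_k$ so that it is a martingale, and reports the law of the limit $\theta_\infty$. Yao, Jasra and Jiang [24] developed such a method for (1.1), called **MPD**. It involves three choices: a step-size, a time discretization and a simulated substitute for the score. They compare **MPD** with its own continuous-time version. This leaves open which choices, if any, deliver the inference that MCMC would have delivered.

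In this article we answer that question.

- Theorem 4.1 gives a necessary and sufficient condition for a resampling scheme to be asymptotically Bayesian. The scheme need not be score-based, and the data may be dependent and non-stationary. Up to square-summable errors, exactly one recursion qualifies.
- Corollary 4.2 shows that **MPD** violates the condition, whatever the discretization level, step-size or pre-conditioner.
- Theorem 4.3 and Proposition 4.4 give a method that meets the condition and agrees asymptotically with the posterior on real data. Its score approximation needs only logarithmic accuracy.

Section 2 reviews earlier work and Section 3 introduces the new method. The results are stated in Section 4 and illustrated in Section 5. Section 6 lists open problems. Appendix A contains the technical assumptions and the proofs.

## 2 Review

### 2.1 Score-Based Martingale Posteriors

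The recursion of [4, 13], written for Markov data, is
$$
X_k\sim f_{\theta_{k-1}}(\cdot|X_{k-1}),\qquad \theta_k=\theta_{k-1}+\gamma_k\nabla\log f_{\theta_{k-1}}(X_k|X_{k-1}),
$$
where $\gamma_k$ is a step-size or a matrix. A first phase runs the update on the observed data. A second phase continues it on simulated data.

For independent data, Cui and Walker [4] prove convergence, and asymptotic exchangeability in the weak topology. Fong and Yiu [9] prove a Bernstein–von Mises theorem, also in the weak topology, when the inverse Fisher information is the pre-conditioner. Xu, Chen and Jiang [23] calibrate by a terminal correction instead. Time series are considered in [17].

### 2.2 The MPD Method

In [24] the score is replaced by $g_k^0-g_k^1$. Here $g_k^0$ is the gradient of the log-weight of a guided bridge [21] from $X_{k-1}$ to $X_k$, and $g_k^1$ is the same quantity for an independently simulated endpoint. In the second phase the two are conditionally i.i.d.

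We do not use the discretization theorem of [24]. Its forgetting hypothesis asks that the means of two copies started from $\theta\ne\theta'$ approach each other. In the second phase, however, the martingale property keeps their difference equal to $\theta-\theta'$.

### 2.3 Comparison with Bayesian Inference

Absolute continuity of one sequential law with respect to another implies that their predictions of the whole future merge in total variation [2]. Kakutani [15] and Kabanov, Liptser and Shiryaev [14] characterize it through Hellinger distances between one-step predictives. Here their criterion would involve the intractable Bayesian predictive. Ours involves only the scheme and the score along its path.

The closest statistical work is on prequential efficiency [5, 22], which compares plug-in forecasts with Bayesian mixtures; see also [19]. Our expansion of the accumulated log-likelihood adapts the log-determinant regret calculations of [1, 12]. To our knowledge, the characterization in Theorem 4.1 is new.

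## 3 Self-Normalized Martingales for Diffusions

### 3.1 Assumptions

For the results specific to (1.1), let $\theta^*$ be the true parameter and let $\mu,\sigma$ be $C^\infty$ in $(\theta,x)$. All bounds below hold locally uniformly in $\theta$. We assume that:

- $\sigma\sigma^\top$ is uniformly elliptic, and $\sigma$ and each of its derivatives are bounded;
- each derivative of $\mu$ that involves $x$ is bounded;
- there is no $v\neq0$ with $v\cdot\nabla f_{\theta^*}(y|x)=0$ for almost all $(x,y)$.

We also assume one of the following.

**(D1)** For some $\beta\in\{0,1\}$, $\mu$ and each of its $\theta$-derivatives are $O((1+|x|)^\beta)$, and $x\cdot\mu_\theta(x)\le C-c|x|^{1+\beta}$ with $c>0$.

**(D2)** The drift is bounded, the diffusion is recurrent, and the coefficients do not depend on $\theta$ when $x$ is outside a fixed ball. Here we put $\beta=0$.

Case (D2) includes null recurrent processes.

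### 3.2 The Method

The inputs are a sampler for $f_\theta(\cdot|x)$ and a randomized approximation $h_\varepsilon(\theta,x,y)$ of $\nabla\log f_\theta(y|x)$. The approximation has root mean square error of order $\varepsilon$ and may be biased; see (A3) in Appendix A.2.

Choose $\theta_0$ and $\tau\ge3$. Put $\hat J_0=\tau\,\mathrm{Id}$, $\varepsilon_k=1/\log(\tau+k)$ and $m_k=\lceil\varepsilon_k^{-2}\rceil$. The self-normalized method, **SMPD**, repeats the following for $k=1,2,\dots$

1. If $k\le T$, let $X_k$ be the observation. If $k>T$, draw $X_k\sim f_{\theta_{k-1}}(\cdot|X_{k-1})$. Put $U^0=X_k$.
2. Draw $U^1,\dots,U^{m_k}$ independently from $f_{\theta_{k-1}}(\cdot|X_{k-1})$.
3. Using independent randomness, compute $h^i=h_{\varepsilon_k}(\theta_{k-1},X_{k-1},U^i)$ for $0\le i\le m_k$. Let $\bar h$ be their average, and set
$$
\hat S_k=h^0-\bar h,\qquad \hat C_k=\frac1{m_k+1}\sum_{i=0}^{m_k}(h^i-\bar h)(h^i-\bar h)^\top .
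$$
4. Update $\hat J_k=\hat J_{k-1}+\hat C_k$ and $\theta_k=\theta_{k-1}+\hat J_k^{-1}\hat S_k$.

Let $\mathscr F_k$ be generated by everything observed or drawn up to step $k$.

#### 3.2.1 On the Martingale Property

The integrability that is assumed in [24] is automatic here.

**Proposition 3.1.** *For any model, any $h_\varepsilon$, and any sampler used in both steps 1 and 2, $(\theta_k)_{k\ge T}$ is, given $\mathscr F_T$, a martingale bounded in $L_2$. Its limit satisfies $\mathrm{Cov}(\theta_\infty|\mathscr F_T)\le\hat J_T^{-1}$.*

*Proof.* For $k>T$ the $h^i$ are exchangeable given $\mathscr F_{k-1}$. Condition also on their unordered values, which determine $\hat J_k$. Then $\hat S_k$ has mean zero and covariance $\hat C_k$. So the increment has mean zero and covariance
$$
\hat J_k^{-1}\hat C_k\hat J_k^{-1}=\hat J_{k-1}^{-1}-\hat J_k^{-1}-\hat J_k^{-1}\hat C_k\hat J_{k-1}^{-1}\hat C_k\hat J_k^{-1}\le \hat J_{k-1}^{-1}-\hat J_k^{-1}.
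$$
The upper bounds telescope. ∎

#### 3.2.2 Comments on the Method

Centring by simulated observations appears in [4, 24] and in simulated moment methods [10]. Outer-product pre-conditioning is the online Newton step of [12], and efficient recursive estimation is classical [6]. **SMPD** combines these ideas and treats $X_k$ and the simulated observations symmetrically. It needs no Fisher information, no Hessian and no knowledge of how fast information accumulates.

## 4 Theoretical Results

### 4.1 A Dichotomy

We work with general sequential data $\omega=(Z_1,Z_2,\dots)$ in a standard Borel space, with natural filtration $(\mathscr F_k)$. Densities refer to a fixed $\sigma$-finite measure.

A *model* specifies positive conditional densities $f_k(\theta,\cdot)$ of $Z_k$ given $\mathscr F_{k-1}$, of class $C^3$ in $\theta$. Its laws are $\mathbb P_\theta$, and $\ell_k(\theta)=\log f_k(\theta,Z_k)$.

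A *scheme* specifies conditional densities $q_k$, with law $\mathbb Q$, and an adapted sequence $(\theta_k)$. Its increments $D_k=\theta_k-\theta_{k-1}$ satisfy $\mathbb E_{k-1}D_k=0$. Here $\mathbb E_{k-1}$ and $\mathbb E^\theta_{k-1}$ denote one-step conditional expectations under $\mathbb Q$ and $\mathbb P_\theta$. Time is counted from the start of resampling.

For (1.1) we take $Z_k=(X_k,A_k)$, where $A_k$ is an independent uniform seed that generates all auxiliary variables at step $k$. The seeds are included because the iterates depend on them.

Define
$$
s_k=\nabla\ell_k(\theta_{k-1}),\qquad J_n=\mathrm{Id}+\sum_{k\le n}s_ks_k^\top,\qquad t_k=\lambda_{\min}(J_{k-1}),\qquad H_k^2=\int\Big(\sqrt{q_k}-\sqrt{f_k(\theta_{k-1},\cdot)}\Big)^2 .
$$
To state the moment condition, fix any $\alpha\in[0,1)$ and put
$$
F_k=\sup_{|\theta-\theta_{k-1}|\le1}\big(|\nabla^2\ell_k(\theta)|+|\nabla^3\ell_k(\theta)|\big),\qquad b_k=|s_k|^2+F_k+t_k^2|D_k|^2,\qquad \psi_k(b)=b+t_k^{-3\alpha}b^4,
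$$
$$
w_k=\mathbb E_{k-1}\psi_k(b_k)+\sup_{|\theta-\theta_{k-1}|\le1}\mathbb E_{k-1}^\theta\psi_k\big(|\nabla\ell_k(\theta)|^2+F_k\big).
$$
The *regular* paths are
$$
\mathcal R=\Big\{t_n\to\infty,\ \ \sum_{k\le n}w_k=O(t_n)\Big\}.
$$
On these paths the accumulated moments are of the order of the accumulated information. In an ergodic model one takes $\alpha=0$, and the condition asks for nondegenerate information, finite moments and increments of order $1/k$. Information may also grow slowly and at a random rate. The choice $\alpha=a/(a+1)$ accommodates growth like $n^{1+a}$.

Let $\theta_\infty=\lim\theta_k$, set to $0$ when there is no limit, and let $\bar{\mathbb Q}$ be the law of $(\theta_\infty,\omega)$. For a positive prior density $\pi$, let
$$
\mathbb B(d\vartheta,d\omega)=\pi(\vartheta)\,d\vartheta\;\mathbb P_\vartheta(d\omega)
$$
be the Bayesian joint law. Finally, let
$$
\mathcal G=\Big\{\sum_{k\ge1}\Big(H_k^2+t_k\,\mathbb E_{k-1}\big|D_k-J_{k-1}^{-1}s_k\big|^2\Big)<\infty\Big\}. \tag{4.1}
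$$

**Theorem 4.1.** *For every model and scheme, $\theta_k$ converges $\mathbb Q$-almost surely on $\mathcal R$, and the following hold.*

1. *The restriction of $\bar{\mathbb Q}$ to $\mathcal R\cap\mathcal G$ is absolutely continuous with respect to $\mathbb B$.*
2. *The restriction of $\bar{\mathbb Q}$ to $\mathcal R\setminus\mathcal G$ is singular with respect to $\mathbb B$.*
3. *Suppose that $\vartheta$ is $\mathbb B$-almost surely a measurable function of $\omega$. Then, $\mathbb Q$-almost surely on $\mathcal R$,*
$$
\lim_{n\to\infty}\big\|\bar{\mathbb Q}(\cdot|\mathscr F_n)-\mathbb B(\cdot|\mathscr F_n)\big\|_{\rm TV}=\begin{cases}0&\text{on }\mathcal G,\\ 1&\text{off }\mathcal G.\end{cases}
$$

Predictive resampling is meant to imitate the arrival of further real data under an unknown parameter. On $\mathcal G$ it eventually does so for every event, including events that involve $\theta_\infty$. Off $\mathcal G$, one run distinguishes it from every Bayesian analysis whose prior has a density. The terms of (4.1) are nonnegative, so errors in the sampler cannot offset errors in the update.

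**Corollary 4.2.** *For a diffusion, suppose that $D_k=\Gamma_k\big(g_k^0-m^{-1}\sum_{i=1}^m g_k^i\big)$, with $m$ fixed and predictable matrices $\Gamma_k$. Suppose that, given $\mathscr F_{k-1}$, the $g_k^i$ are i.i.d. and $(g_k^i)_{i\ge1}$ is independent of $(g_k^0,X_k)$. Then $\mathbb Q(\mathcal R\cap\mathcal G)=0$.*

Taking $m=1$ shows that **MPD** is singular on its regular paths at every level, and so is its perfect continuous-time version. This concerns the joint law. Section 5.1 shows that the marginal for $\theta$ can fail as well.

### 4.2 Agreement with the Posterior

Now let the observations come from $\mathbb P_{\theta^*}$. Write $\bar{\mathbb Q}_T$ for the law of $(\theta_\infty,X_{T+1},X_{T+2},\dots)$ given $\mathscr F_T$ under **SMPD**. Write $\mathbb B_T$ for the Bayesian law of $(\vartheta,X_{T+1},X_{T+2},\dots)$ given the observations, computed from the exact likelihood. Assumptions (A1–3) are stated in Appendix A.2.

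**Theorem 4.3.** *Assume (A1–3). Let the prior density be continuous and positive at $\theta^*$, and let the posterior be consistent there. There is $\rho_0>0$ such that, if $|\theta_0-\theta^*|\le\rho_0$, then*
$$
\lim_{\tau\to\infty}\ \limsup_{T\to\infty}\ \mathbb E\,\big\|\bar{\mathbb Q}_T-\mathbb B_T\big\|_{\rm TV}=0 .
$$

The outer limit removes the chance that the early steps carry the recursion away from $\theta^*$. Letting $\tau$ grow slowly enough with $T$ gives a single limit. A pilot estimate from an initial stretch of data can supply $\theta_0$; the theorem is then applied conditionally on that stretch.

**Proposition 4.4.** *The diffusions of Section 3.1 satisfy (A1–3), with an $h_\varepsilon$ that uses forward simulation only. Step $k$ of **SMPD** then takes $O(\log^{c}(\tau+k))$ draws from the transition law, where $c$ depends only on $d$.*

For uniformly elliptic diffusions with bounded coefficients and bounded continuous first derivatives, [3, Theorem 3.1] supplies exact draws. Their expected cost is bounded in terms of the dimension and the coefficient bounds, uniformly in the starting point. Hence, when $\beta=0$, the first phase costs $O(T\log^cT)$ operations while the iterates remain in a compact set. The proof of Theorem 4.3 also shows that, if only $\theta$ is wanted, the second phase can be replaced by a draw from $\mathcal N(\theta_T,\hat J_T^{-1})$.

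## 5 Examples

### 5.1 Example 1

Let $dX_t=\theta\,dt+dW_t$, and use the diffusion itself as the auxiliary process in **MPD**. There is no discretization error, and the update is $\gamma_k(X_k-U_k)$, with $U_k$ the simulated endpoint. After the first phase,
$$
\theta_T-\theta^*=c_0+\sum_{k=1}^T c_k(\xi_k-\xi_k'),
$$
where the $c_k$ are constants, and the data noise $\xi_k$ and simulation noise $\xi_k'$ are independent standard Gaussians.

The maximum likelihood estimator is $\hat\theta_T=\theta^*+T^{-1}\sum_k\xi_k$. Thus $\theta_T-\hat\theta_T$ is Gaussian with variance
$$
\sum_{k=1}^T\big\{(c_k-T^{-1})^2+c_k^2\big\}\ge\frac1{2T}.
$$
The martingale posterior is a Gaussian centred at $\theta_T$. For no deterministic step-sizes does it merge with the flat-prior posterior $\mathcal N(\hat\theta_T,1/T)$.

### 5.2 Example 2

For $dX_t=-\theta X_t\,dt+dW_t$ with $\theta>0$, an Euler sampler with step $\Delta$ inflates the transition variance by a factor $1+c(\theta)\Delta+o(\Delta)$, where $c(\theta)>0$. So $H_k$ is at least of order $\Delta$. Condition (4.1) forces the steps $\Delta_k$ to shrink with $\sum_k\Delta_k^2<\infty$.

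Exponential growth of information is excluded from $\mathcal R$ for a reason. In the explosive autoregression $X_k=aX_{k-1}+\xi_k$, with $|a|>1$ and a Gaussian prior, the Bayesian predictive variance tends to $a^2$. Every plug-in predictive has variance $1$, so no plug-in scheme can merge with it.

### 5.3 Example 3

Let $d\le2$ and $dX_t=\theta\,b(X_t)\,dt+dW_t$, with $b$ smooth and compactly supported. This process is null recurrent and satisfies (D2). It has no stationary distribution, and $T$ observations carry $o(T)$ information. Subject to the nondegeneracy condition of Section 3.1, Theorem 4.3 applies with the same algorithm as in the ergodic case.

## 6 Summary and Future Work

We have characterized the regular martingale posteriors that are asymptotically Bayesian, and constructed one for discretely observed diffusions. Three limitations suggest further work. Regularity requires all eigenvalues of $J_n$ to grow at a common rate, which excludes high-frequency problems with different rates for drift and diffusion parameters. The score approximation in Proposition 4.4 is chosen for a short proof and has a large exponent $c$, so it would be useful to verify (A3) for guided bridges. Finally, we have not treated computation for partially observed diffusions.

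## Appendix A: Theoretical Exposition

### A.1 Notations and Conventions

The norm $|\cdot|$ is Euclidean for vectors, matrices and tensors. For a local martingale $M$ started at zero, let $\langle M\rangle_n=\sum_{k\le n}\mathbb E_{k-1}|M_k-M_{k-1}|^2$. Predictable stopping and Doob's inequality give
$$
\Pr\big(|M_n|>x\text{ and }\langle M\rangle_n\le y\text{ for some }n\big)\le y/x^2, \tag{A.1}
$$
and $M$ converges almost surely on $\{\langle M\rangle_\infty<\infty\}$. Martingale increments are set to zero when $w_k=\infty$, which has no effect on $\mathcal R$.

When $w_k<\infty$, the first three derivatives of $f_k(\theta,\cdot)$ are bounded in $L_1$ on $|\theta-\theta_{k-1}|\le1$. Inside that ball we therefore have
$$
\mathbb E^\theta_{k-1}\nabla\ell_k(\theta)=0,\qquad \mathbb E^\theta_{k-1}\big[\nabla^2\ell_k+\nabla\ell_k\nabla\ell_k^\top\big](\theta)=0. \tag{A.2}
$$
With $f=f_k(\theta_{k-1},\cdot)$, the Cauchy–Schwarz inequality gives
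$$
\Big|\int g\,(q_k-f)\Big|\le H_k\Big(2\int|g|^2(q_k+f)\Big)^{1/2}. \tag{A.3}
$$

Fix $T\ge0$ and an $\mathscr F_T$-measurable matrix $J_T\ge\mathrm{Id}$. In Sections A.1, A.3 and A.4, unmarked sums and products run over $T<k\le n$. We put $J_n=J_T+\sum s_ks_k^\top$ and define $t_k,b_k,w_k$ from these matrices. In Section A.3 the law of the first $T$ steps is arbitrary. Set $\delta=(1-\alpha)/4$ and
$$
e_k=J_{k-1}D_k-s_k,\qquad a_k=b_k+t_k^{-\alpha}b_k^2,\qquad Y_n=\prod\frac{f_k(\theta_{k-1},Z_k)}{q_k(Z_k)},
$$
$$
\mathcal E_n=\sum\Big(H_k^2+\frac{|e_k|^2}{t_k}\Big),\qquad \bar{\mathcal E}_n=\sum\Big(H_k^2+\frac{\mathbb E_{k-1}|e_k|^2}{t_k}\Big),
$$
$$
L_n(\theta)=-\tfrac12(\theta-\theta_T)^\top J_T(\theta-\theta_T)+\sum\big\{\ell_k(\theta)-\ell_k(\theta_{k-1})\big\},
$$
$$
R_n=\nabla L_n(\theta_n),\qquad B_n=\nabla^2L_n(\theta_n)+J_n,\qquad N_n=\sum R_{k-1}\cdot D_k .
$$
Note that $b^2\le t_k^\alpha\psi_k(b)$. Hence $\mathbb E_{k-1}a_k\le2w_k$ and $\mathbb E_{k-1}a_k^2\le4t_k^\alpha w_k$.

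### A.2 Assumptions

These are used only for Theorem 4.3. Let $K$ be the closed ball of radius $2$ about $\theta^*$, and put
$$
F(x,y)=\sup_{\theta\in K}\max_{1\le j\le3}|\nabla^j\log f_\theta(y|x)|.
$$
Let $\mathcal I(x)$ be the Fisher information of $f_\theta(\cdot|x)$ at $\theta^*$. We require a positive function $\Lambda$ with the properties below, where $\Lambda_k=\Lambda(X_{k-1})$, $\mathcal I_k=\mathcal I(X_{k-1})$ and $S_n=\sum_{k=1}^n\Lambda_k$.

**(A1)** For $\theta\in K$, $\int(F+F^8)(x,y)f_\theta(y|x)\,dy\le\Lambda(x)$.

**(A2)** There is $c>0$ such that the following holds whenever $X_k\sim f_{\eta_k}(\cdot|X_{k-1})$ for a predictable $K$-valued sequence $(\eta_k)$. Almost surely $S_n\to\infty$, and for all $n\ge0$,
$$
S_n\le\Upsilon n,\qquad \lambda_{\min}\Big(\sum_{k=1}^n\mathcal I_k\Big)\ge cS_{n+1}-\Upsilon,
$$
where $\Upsilon$ is bounded in probability, uniformly over $(\eta_k)$.

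**(A3)** For $\varepsilon\in(0,1)$ and $\theta,\theta'\in K$, writing $h=h_\varepsilon(\theta,x,y)$,
$$
\int\mathbb E|h-\nabla\log f_\theta(y|x)|^2f_\theta(y|x)\,dy\le\varepsilon^2\Lambda(x),\qquad \int\mathbb E\big(|h|^2+|h|^8\big)f_{\theta'}(y|x)\,dy\le\Lambda(x).
$$

### A.3 Technical Results

Let $\kappa,r\ge1$. In this section constants $C$ depend only on $p,\alpha,\kappa$ and the exponents displayed.

Suppose that $x_k\ge0$ and $\sum x_k\le\kappa t_n$ for all $n$. Grouping the terms with $2^{j-1}<t_k\le2^j$ gives
$$
\sum_{k\ge n}x_kt_k^{-c}\le Ct_n^{1-c}\quad(c>1),\qquad \sum_{T<k\le n}x_kt_k^{-c}\le Ct_n^{1-c}\quad(c<1). \tag{A.4}
$$
Define
$$
\Omega_0(\kappa,r)=\Big\{t_{T+1}\ge r,\ \ t_n\to\infty,\ \ |J_T|+\sum w_k\le\kappa t_n\text{ for all }n>T\Big\}.
$$

**Lemma A.1.** *Let $\xi_k$ be martingale differences with $\mathbb E_{k-1}|\xi_k|^2\le Ct_k^\alpha w_k$ on an event $E\subset\Omega_0(\kappa,r)$. On $E$, except with probability $Cr^{-2\delta}$, for all $n\ge j>T$,*
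$$
\Big|\sum\xi_k\Big|\le t_n^{1-\delta},\qquad \Big|\sum\xi_k/t_k\Big|\le r^{-\delta},\qquad |\theta_n-\theta_{j-1}|\le t_j^{\delta-1/2}.
$$
*Almost surely on $E$, these bounds hold up to a finite random factor, and $\sum\xi_k/t_k$ and $\theta_n$ converge.*

*Proof.* On $E$, the brackets of $\sum t_k^{\delta-1}\xi_k$ and $\sum t_k^{1/2-\delta}D_k$ are at most $C\sum w_kt_k^{-1-2\delta}\le Cr^{-2\delta}$. So both series converge. By (A.1) their partial sums stay below $1/2$, except with the stated probability. Summation by parts gives the claims. ∎

Let $\Omega_1(\kappa,r)$ be the part of $\Omega_0(\kappa,r)$ on which, for all $n>T$,
$$
\sum a_k\le\kappa t_n,\qquad|\theta_n-\theta_T|\le\tfrac14,\qquad|\mathcal E_n-\bar{\mathcal E}_n|\le r^{-\delta},\qquad|B_n|\le\kappa t_n^{1-\delta}. \tag{A.5}
$$
On this event $t_n\mathrm{Id}\le J_{n-1}\le J_n\le2\kappa t_n\mathrm{Id}$. Also $|\nabla^3L_n|\le\kappa t_n$ within distance $3/4$ of $\theta_T$. The next lemma is used in both directions of Theorem 4.1.

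**Lemma A.2.** *On $\Omega_1(\kappa,r)$, for all $n>T$,*
$$
\Big|L_n(\theta_n)-\tfrac12\log\frac{\det J_n}{\det J_T}+\tfrac12\sum e_k^\top J_{k-1}^{-1}e_k-N_n\Big|\le Cr^{-\delta}. \tag{A.6}
$$
*Moreover, for all $\lambda,x>0$,*
$$
\mathbb Q\big(\Omega_1(\kappa,r)\cap\{|N_n|>x\text{ and }\bar{\mathcal E}_n\le\lambda\text{ for some }n\}\big)\le C(\lambda+r^{-2\delta})^{1/2}/x. \tag{A.7}
$$

*Proof.* At $\theta_{n-1}$, the function $L_n$ has value $L_{n-1}(\theta_{n-1})$, gradient $R_{n-1}+s_n$ and Hessian $-J_{n-1}+B_{n-1}+\nabla^2\ell_n(\theta_{n-1})$. We have $|D_n|\le b_n^{1/2}/t_n$, $b_n^{3/2}\le t_n^{\alpha/2}a_n$ and $b_n^2\le t_n^\alpha a_n$. Taylor's theorem gives
$$
L_n(\theta_n)-L_{n-1}(\theta_{n-1})=(R_{n-1}+s_n)\cdot D_n-\tfrac12D_n^\top J_{n-1}D_n+O(a_nt_n^{-1-\delta}),
$$
$$
R_n-R_{n-1}=-e_n+B_{n-1}D_n+O(a_nt_n^{-1/2-\delta}), \tag{A.8}
$$
with constants $C$. Next,
$$
s_n\cdot D_n-\tfrac12D_n^\top J_{n-1}D_n=\tfrac12s_n^\top J_{n-1}^{-1}s_n-\tfrac12e_n^\top J_{n-1}^{-1}e_n .
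$$
Since $\det J_n/\det J_{n-1}=1+s_n^\top J_{n-1}^{-1}s_n$, the quantity $s_n^\top J_{n-1}^{-1}s_n$ differs from $\log(\det J_n/\det J_{n-1})$ by at most $b_n^2/t_n^2$. Summing and using (A.4) proves (A.6).

For (A.7), let $M$ be the martingale with increments $-(e_k-\mathbb E_{k-1}e_k)+B_{k-1}D_k$, and let $v_k$ be their conditional second moments. By (A.2) and (A.3),
$$
|\mathbb E_{k-1}e_k|=|\mathbb E_{k-1}s_k|\le H_k(2w_k)^{1/2}.
$$
Hence (A.8) and (A.4) give
$$
|R_n|\le|M_n|+C\sum H_kw_k^{1/2}+Ct_n^{1/2-\delta}.
$$
We insert these three terms into $\langle N\rangle_n\le\sum w_kt_k^{-2}|R_{k-1}|^2$. Put $\lambda'=\lambda+r^{-2\delta}$ and work on $\Omega_1\cap\{\bar{\mathcal E}_n\le\lambda\}$.

The third term contributes at most $Cr^{-2\delta}$. For the second, Cauchy–Schwarz and (A.4) give
$$
\Big(\sum_{T<j\le k}H_jw_j^{1/2}\Big)^2\le Ct_k^{1/2}\sum_{T<j\le k}H_j^2t_j^{1/2}.
$$
Its contribution is therefore at most
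$$
C\sum_{T<j\le n}H_j^2t_j^{1/2}\sum_{k\ge j}w_kt_k^{-3/2}\le C\lambda .
$$

For the first term, $v_k\le2\mathbb E_{k-1}|e_k|^2+Cw_kt_k^{-2\delta}$, so $\sum v_k/t_k\le C_1\lambda'$. Let $\tilde M$ be $M$ stopped just before this predictable sum exceeds $C_1\lambda'$, and put
$$
\Xi=\sum_{j\ge0}2^{-j}\sup\{|\tilde M_k|^2:t_k\le2^j\}.
$$
Doob's inequality gives $\mathbb E\,\Xi\le8C_1\lambda'$. Dyadic grouping gives $\sum w_kt_k^{-2}|\tilde M_{k-1}|^2\le4\kappa\Xi$.

Altogether $\langle N\rangle_n\le C(\lambda'+\Xi)$. By Markov's inequality and (A.1), the probability in (A.7) is at most $C/y+Cy\lambda'/x^2$ for every $y\ge1$. Take $y=x/\sqrt{\lambda'}$; if this is below $1$, the claim is trivial. ∎

Let $\phi_T$ be the density of $\mathcal N(\theta_T,J_T^{-1})$.

**Lemma A.3.** *There is a random variable $\zeta\ge0$ such that, as measures,*
$$
\phi_T(\vartheta)\,d\vartheta\;\mathbb P_\vartheta(d\omega|\mathscr F_T)\ \ge\ \zeta(\omega)\,\bar{\mathbb Q}(d\vartheta,d\omega|\mathscr F_T). \tag{A.9}
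$$
*For each $\eta\in(0,1)$ there are $r$ and $\lambda>0$, depending only on $p,\alpha,\kappa,\eta$, such that*
$$
\mathbb Q\big(\Omega_0(\kappa,r)\cap\{\bar{\mathcal E}_\infty\le\lambda\}\cap\{\zeta<1-\eta\}\big)\le\eta .
$$

*Proof.* Let $U_n$ be the ball of radius $t_n^{\delta/4-1/2}$ about $\theta_n$. Where $\theta_n$ converges and $t_n\to\infty$, put
$$
\zeta=\liminf_n\int_{U_n}\phi_T(\vartheta)\prod\frac{f_k(\vartheta,Z_k)}{q_k(Z_k)}\,d\vartheta=\liminf_n\,Y_n\frac{(\det J_T)^{1/2}}{(2\pi)^{p/2}}\int_{U_n}e^{L_n(\vartheta)}d\vartheta .
$$
Put $\zeta=0$ elsewhere. For $A\in\mathscr F_m$ and $n\ge m$,
$$
\mathbb P_\vartheta(A|\mathscr F_T)\ge\mathbb E_{\mathbb Q}\Big[1_A\prod f_k(\vartheta,Z_k)/q_k(Z_k)\,\Big|\,\mathscr F_T\Big].
$$
Integrate against $g\phi_T$, with $g\ge0$ bounded and continuous. By Fatou's lemma the result is at least $\mathbb E_{\mathbb Q}[1_Ag(\theta_\infty)\zeta|\mathscr F_T]$. A monotone class argument gives (A.9).

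Now work on $\Omega_0(\kappa,r)\cap\{\bar{\mathcal E}_\infty\le\lambda\}$, with $\lambda\le1$ and $r$ large. Apply Lemma A.1 to the centred $a_k$. This gives $\sum a_k\le Ct_n$, hence $|J_{k-1}|\le Ct_k$ and $|e_k|^2\le Cb_k$. Apply it next to the centred $|e_k|^2$. We obtain the first three bounds in (A.5), with $C$ in place of $\kappa$.

For the fourth bound, write
$$
B_n=\sum\big\{\nabla^2\ell_k(\theta_n)-\nabla^2\ell_k(\theta_{k-1})\big\}+\sum\big\{\nabla^2\ell_k(\theta_{k-1})+s_ks_k^\top\big\}.
$$
The first sum is at most $\sum a_kt_k^{\delta-1/2}\le Ct_n^{1-\delta}$. By (A.2) and (A.3), the compensator of the second is at most $\sum H_k(2t_k^\alpha w_k)^{1/2}\le Ct_n^{1-2\delta}$. Lemma A.1 controls its martingale part. So $\Omega_1(C,r)$ holds except with probability $Cr^{-2\delta}$.

On that event, uniformly for $\theta_n+u\in U_n$,
$$
L_n(\theta_n+u)=L_n(\theta_n)+R_n\cdot u-\tfrac12u^\top J_nu+o(1).
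$$
The ball is symmetric and $\cosh(R_n\cdot u)\ge1$, so dropping the linear term gives a lower bound for the integral. With (A.6),
$$
\log\zeta\ge\inf_n\log Y_n-\sup_n|N_n|-\lambda-Cr^{-\delta}.
$$

Finally, let $y_k=(Y_k/Y_{k-1})^{1/2}-1$. Then $\mathbb E_{k-1}y_k=-H_k^2/2$ and $\mathbb E_{k-1}y_k^2\le H_k^2$. Except with probability $2\lambda^{1/2}$, we have $\sum y_k^2\le\lambda^{1/2}$ and $|\sum y_k|\le2\lambda^{1/4}$ for all $n$. For small $\lambda$ this gives $\inf_n\log Y_n\ge-C\lambda^{1/4}$. By (A.7), $\sup_n|N_n|$ is small with high probability when $\lambda$ and $1/r$ are small. ∎

### A.4 Proof of Theorem 4.1 and Corollary 4.2

Here $J_T$ is the matrix of Section 4.1. By Lemma A.1, almost surely on $\mathcal R$,
$$
\sum a_k=O(t_n),\qquad|J_n|=O(t_n),\qquad|\theta_\infty-\theta_{k-1}|=O(t_k^{\delta-1/2}),\qquad \mathcal E_n-\bar{\mathcal E}_n\text{ converges}. \tag{A.10}
$$
In particular, $\mathcal G=\{\bar{\mathcal E}_\infty<\infty\}$ on $\mathcal R$.

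By the Lebesgue decomposition, there is an event $\mathcal A$ such that $\bar{\mathbb Q}$ is absolutely continuous with respect to $\mathbb B$ on $\mathcal A$ and singular on $\mathcal A^c$. We show that $\mathcal R\cap\mathcal A=\mathcal R\cap\mathcal G$ almost surely.

*Part 1.* Fix $\kappa$ and consider the paths in $\mathcal R\cap\mathcal G$ with $|J_{n-1}|+\sum_{k=1}^nw_k\le\kappa t_n$ for all $n$. Given $\eta$, take $r,\lambda$ from Lemma A.3. Each such path belongs to $\Omega_0(\kappa,r)\cap\{\bar{\mathcal E}_\infty\le\lambda\}$ for all large $T$. So, for large $T$, these paths lie in $\{\zeta>0\}$ except with probability $2\eta$.

Integrate (A.9) over the first $T$ steps under $\mathbb Q$. The resulting left side is absolutely continuous with respect to $\mathbb B$, because $\pi$ and the $f_k$ are positive. Hence $\{\zeta>0\}\subset\mathcal A$ almost surely. Let $\eta\to0$ and then $\kappa\to\infty$.

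*Part 2.* We work on $\mathcal R\cap\mathcal A$. By absolute continuity, statements that hold almost surely, or are bounds in probability, under $\mathbb B$ transfer to this event with $\vartheta=\theta_\infty$.

Under $\mathbb P_\vartheta$, define
$$
\xi_k=\nabla\ell_k(\vartheta),\qquad \xi_k'=\big[\nabla^2\ell_k+\nabla\ell_k\nabla\ell_k^\top\big](\vartheta)
$$
when $|\theta_{k-1}-\vartheta|\le1/2$, and set both to zero otherwise. By (A.2) these are martingale differences, with conditional second moments at most $w_k$ and $t_k^\alpha w_k$. Let $n_j=\max\{n:t_n\le2^j\}$. On $\mathcal R$, the argument of Lemma A.1 gives $\sum\xi_k'=O(t_n^{1-\delta})$. Also, (A.1) shows that $2^{-j/2}\sum_{k\le n_j}\xi_k$ is bounded in probability there. Both facts transfer.

Take $T$ so large that $|\theta_n-\theta_T|\le1/4$ and $|\mathcal E_n-\bar{\mathcal E}_n|\le1$ for all $n>T$. By (A.10), the summand $\nabla^2\ell_k(\theta_n)+s_ks_k^\top$ of $B_n$ differs from $\xi_k'$ by
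$$
O\big((b_k+b_k^{3/2})t_k^{\delta-1/2}+b_k^2t_k^{2\delta-1}\big)=O(a_kt_k^{-\delta}).
$$
Thus $B_n=O(t_n^{1-\delta})$. It follows that countably many events $\Omega_1(\kappa,1)$, indexed by integers $T$ and $\kappa$, cover $\mathcal R\cap\mathcal A$ almost surely. Fix one of them.

We have $R_n=\sum\xi_k+O(1+t_n|\theta_n-\theta_\infty|)$. By (A.1) and (A.4), $2^{j/2}|\theta_{n_j}-\theta_\infty|$ is bounded in $\mathbb Q$-probability. Also $2^j<t_{n_j+1}\le2\kappa t_{n_j}$ for large $j$. So $|R_{n_j}|^2/t_{n_j}$ is bounded in probability, and Fatou's lemma gives
$$
\liminf_n|R_n|^2/t_n<\infty\quad\text{almost surely}. \tag{A.11}
$$

For a ball $U$ with rational centre and radius, put
$$
I_n=\int_U\prod_{k=1}^n\frac{f_k(\vartheta,Z_k)}{q_k(Z_k)}\,d\vartheta .
$$
Under $\int_U\mathbb P_\vartheta\,d\vartheta$, the sequence $1/I_n$ is a nonnegative martingale, so it is almost surely bounded. Hence $\inf_nI_n>0$ almost surely on $\mathcal A\cap\{\theta_\infty\in U\}$.

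Choose such a ball containing $\theta_\infty$ in its interior, with diameter below $1/(4\kappa)$. For large $n$ we have $\theta_n\in U$ and $-\nabla^2L_n\ge(t_n/2)\mathrm{Id}$ on $U$. The first $T$ factors and the initial quadratic term of $L_n$ are bounded on $U$. A Gaussian integral therefore gives
$$
\log I_n\le\log Y_n+L_n(\theta_n)+|R_n|^2/t_n-\tfrac p2\log t_n+O(1).
$$
The sequence $Y_n^{1/2}/\prod(1-H_k^2/2)$ is a nonnegative $\mathbb Q$-martingale, so $\log Y_n\le-\sum H_k^2+O(1)$. Combining these bounds with (A.6) and $\inf_n I_n>0$ yields
$$
\bar{\mathcal E}_n/(4\kappa)\le N_n+|R_n|^2/t_n+O(1).
$$

Apply (A.7) with $\lambda=2^i$ and $x=2^{3i/4}$. The probabilities are summable in $i$, so $|N_n|=O(1+\bar{\mathcal E}_n^{3/4})$ almost surely. By (A.11), $\bar{\mathcal E}_n$ is then bounded along a subsequence. It is nondecreasing, so $\mathcal G$ holds.

*Part 3.* The total variation distance is at least $\mathbb Q(\mathcal A^c|\mathscr F_n)$, which tends to $1$ on $\mathcal A^c$.

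Now let $\vartheta=\hat\theta(\omega)$ under $\mathbb B$, and suppose $\mathbb Q(\mathcal A)>0$. Both $\mathbb B$ and $\bar{\mathbb Q}(\cdot|\mathcal A)$ are images of laws of $\omega$ under the map $\omega\mapsto(\hat\theta(\omega),\omega)$. The second of these laws is absolutely continuous with respect to the first. By [2], their conditional laws given $\mathscr F_n$ merge in total variation, almost surely on $\mathcal A$. Since $\mathbb Q(\mathcal A|\mathscr F_n)\to1$ on $\mathcal A$, the claim follows. ∎

*Proof of Corollary 4.2.* Let $G$ be the conditionally centred version of $J_{k-1}\Gamma_kg_k^0$. It is conditionally square integrable when $w_k<\infty$. Independence and Cauchy–Schwarz give
$$
\mathbb E_{k-1}|e_k|^2=\mathbb E_{k-1}|G-s_k|^2+\frac1m\mathbb E_{k-1}|G|^2\ge\frac{\mathbb E_{k-1}|s_k|^2}{m+1}.
$$
On $\mathcal R\cap\mathcal G$, the series $\sum_k|s_k|^2/t_k$ therefore has a finite compensator, and converges almost surely. But its partial sums from $k=1$ dominate $\log\det J_n$, which tends to infinity on $\mathcal R$. ∎

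### A.5 Proof of Theorem 4.3

In this section sums start at $k=1$. Put $u_k=\theta_k-\theta^*$ and $\tau_n=\tau+S_n$. Fix a small $\rho\le1$ and let $n^*$ be the first $n$ with $|u_n|>\rho$. We consider only steps $k\le n^*$; when applying (A2), set $\eta_k=\theta^*$ afterwards. Constants $c,C$ do not depend on $\rho,\tau,T$.

*Step 1: one-step estimates.* Write $\theta=\theta_{k-1}$ and $u=u_{k-1}$. Let $h$ and $s$ be the approximate and exact scores at $\theta$, and let $E_{\theta'}$ average over $h$ and over an endpoint drawn from $f_{\theta'}(\cdot|X_{k-1})$. By (A1) and (A3):

- $|E_\theta h|^2\le\varepsilon_k^2\Lambda_k$, and hence $\mathbb E_{k-1}|\bar h|^2\le C\varepsilon_k^2\Lambda_k$.
- $E_\theta hh^\top$ and $E_\theta hs^\top$ are within $C\varepsilon_k\Lambda_k$ of $E_\theta ss^\top$, which is within $C|u|\Lambda_k$ of $\mathcal I_k$.
- Replacing $E_\theta$ by $E_{\theta^*}$ changes the means of $hh^\top$ and $|h-s|^2$ by at most $C|u|\Lambda_k$.
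- $E_{\theta^*}h-E_\theta h=-E_\theta[hs^\top]u+O(|u|^2\Lambda_k)$.

The last two use Taylor's theorem with $|\nabla f|\le Ff$ and $|\nabla^2f|\le(F+F^2)f$. In the first phase $\mathbb E_{k-1}\hat S_k=\frac{m_k}{m_k+1}(E_{\theta^*}h-E_\theta h)$. We obtain, in both phases,
$$
|\mathbb E_{k-1}\hat C_k-\mathcal I_k|\le C(\varepsilon_k+|u|)\Lambda_k. \tag{A.12}
$$
In the first phase,
$$
|\mathbb E_{k-1}(\hat S_k+\hat C_ku)|\le C(\varepsilon_k+|u|)|u|\Lambda_k,\qquad \mathbb E_{k-1}|\hat S_k+\hat C_ku-\nabla\ell_k(\theta^*)|^2\le C(\varepsilon_k^2+|u|)\Lambda_k. \tag{A.13}
$$
In the second phase,
$$
\mathbb E_{k-1}|\hat S_k-s_k|^2\le C\varepsilon_k^2\Lambda_k,\qquad|\mathbb E_{k-1}(\hat C_k-s_ks_k^\top)|\le C\varepsilon_k\Lambda_k. \tag{A.14}
$$
The conditional moments of $|\hat S_k|$ and $|\hat C_k|^{1/2}$ of orders $2$ to $8$ are at most $C\Lambda_k$.

*Step 2: stability.* "With high probability" means with probability tending to $1$ as $\tau\to\infty$, uniformly in $T\in\mathbb N\cup\{\infty\}$. Put $v(x)=x^{-1/2}(\log x)^{2/3}$. For decreasing $g$ we use $\sum_{k\le n}\Lambda_kg(\tau_k)\le\int_\tau^{\tau_n}g$.

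Let $\xi_k$ be martingale differences with $\mathbb E_{k-1}|\xi_k|^2\le C\Lambda_k$. Then $\sum\xi_k/(\tau_kv(\tau_k))$ has bracket at most $C(\log\tau)^{-1/3}$. By (A.1) and summation by parts, with high probability,
$$
\Big|\sum_{k\le n}\xi_k\Big|\le\tau_nv(\tau_n)\quad\text{for all }n. \tag{A.15}
$$
With high probability we also have $\Upsilon\le\tau/2$. Then (A2) gives $\tau_{n+1}\le C\tau_n$ and $\varepsilon_k\le2/\log\tau_k$. For $\rho$ small and $\tau$ large, (A2), (A.12) and (A.15) give
$$
c\tau_n\mathrm{Id}\le\hat J_n\le C\tau_n\mathrm{Id},\qquad n\le n^*, \tag{A.16}
$$
where we may take $c\le1$.

The update can be written as
$$
\hat J_nu_n=\tau u_0+\sum_{k\le n}(\hat S_k+\hat C_ku_{k-1}). \tag{A.17}
$$
For $n\le n^*\wedge T$, it follows that
$$
c\tau_n|u_n|\le\tau|u_0|+\tau_nv(\tau_n)+C(\varepsilon_1+\rho)\sum_{k\le n}\Lambda_k|u_{k-1}|.
$$
We have $\sum_{k\le n}\Lambda_kv(\tau_{k-1})\le C\tau_nv(\tau_n)$. So, for $\rho$ small and $\tau$ large, induction gives
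$$
|u_n|\le\frac2c\Big(1+\frac{|u_0|}{v(\tau)}\Big)v(\tau_n). \tag{A.18}
$$
With $\rho_0=c\rho/8$ and $\tau$ large, this is below $\rho/2$. By Proposition 3.1 and Doob's inequality, the second phase moves by more than $\rho/2$ with probability at most $4p/(\tau\rho^2)$. Thus $n^*=\infty$ with high probability.

*Step 3: the Bayesian posterior.* Run the first phase indefinitely, keep $\tau$ fixed, and work on the event of Step 2. Then $u_n=O(v(\tau_n))$.

Consider the terms $\hat S_k+\hat C_ku_{k-1}-\nabla\ell_k(\theta^*)$. By (A.13), their conditional means sum to $O(\tau_n^{1/2}(\log\tau_n)^{-1/3})$. Their conditional variances, divided by $\tau_k$, are summable. Kronecker's lemma and (A.17) give
$$
\hat J_Tu_T=\sum_{k\le T}\nabla\ell_k(\theta^*)+o(\tau_T^{1/2})\quad\text{almost surely}.
$$

Both $\hat J_T$ and $-\sum_{k\le T}\nabla^2\ell_k(\theta^*)$ equal $\sum_{k\le T}\mathcal I_k+O(\tau_T/\log\tau_T)$. The third derivative of the log-likelihood is $O(\tau_T)$ on $K$. Hence, at $\theta_T$, the log-likelihood has gradient $o(\tau_T^{1/2})$ and Hessian $-\hat J_T+o(\tau_T)$. It is also strongly concave, with modulus of order $\tau_T$, on a small ball about $\theta^*$.

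Change variables to $\hat J_T^{1/2}(\vartheta-\theta_T)$ and use dominated convergence on that ball. Posterior consistency handles its complement. This shows that the posterior is within $o_P(1)$ of $\mathcal N(\theta_T,\hat J_T^{-1})$ in total variation, on the event of Step 2.

*Step 4: the second phase.* We apply Lemma A.3 with $J_T=\hat J_T$ and $\alpha=0$. Here $H_k=0$. By (A.14) and (A.15), with high probability,
$$
|J_n-\hat J_n|\le C\tau_n/\log\tau_n\quad\text{for all }n\ge T.
$$
With (A.16), this gives $c\tau_k\le t_k\le C\tau_k$. Since $\hat J_k\ge\hat J_{k-1}$, we have $t_k|D_k|\le C|\hat S_k|$ for every outcome of step $k$. Therefore $w_k\le C\Lambda_k$. Moreover,
$$
e_k=\hat S_k-s_k+(J_{k-1}-\hat J_{k-1}-\hat C_k)D_k ,
$$
so $\mathbb E_{k-1}|e_k|^2\le C\Lambda_k/\log^2\tau_k$ and $\bar{\mathcal E}_\infty\le C/\log\tau_T$.

Since $\tau_T\to\infty$, the hypotheses of Lemma A.3 hold on this event, with $\kappa$ fixed and any $r,\lambda$, apart from a probability that vanishes as $T\to\infty$. By (A.9), the total variation distance between $\bar{\mathbb Q}(\cdot|\mathscr F_T)$ and $\phi_T(\vartheta)d\vartheta\,\mathbb P_\vartheta(\cdot|\mathscr F_T)$ is at most $\mathbb E[(1-\zeta)^+|\mathscr F_T]$. Step 3 replaces $\phi_T$ by the posterior. Hence the $\limsup$ in the theorem is bounded by the probabilities discarded above, which vanish as $\tau\to\infty$. ∎

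### A.6 Proof of Proposition 4.4

All bounds are uniform for $\theta$ in a compact neighbourhood of $K$. We write $P(x)$ for any bound of the form $C(1+|x|)^{\beta m}$, and put $\Phi=|y-x|^2+\beta|x|^2$.

We use two known facts. First, for bounded, uniformly elliptic, Hölder $\sigma$ and Lipschitz drift, [16, Theorem 1.2(i)] gives
$$
C^{-1}e^{-C|y-\varphi(x)|^2}\le f_\theta(y|x)\le Ce^{-|y-\varphi(x)|^2/C}. \tag{A.19}
$$
Here $\varphi$ is the time-one flow of a mollification of the drift, so $|\varphi(x)-x|\le C(1+|x|)^\beta$.

Second, Malliavin integration by parts ([18, Chapter 2], used as in [11]) writes every derivative $\partial f$ in $(\theta,y)$ as $f\cdot\mathbb E[\Xi|X_1=y]$. The weight $\Xi$ is built from derivatives of $X_1$, whose $L_r$ norms are at most $P(x)$, and from the inverse Malliavin matrix, whose moments are bounded by ellipticity. Thus, for every $r$,
$$
\int|\partial f/f|^rf\,dy\le P(x). \tag{A.20}
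$$

*Assumption (A1).* Let $g=(\partial f/f)^{2r}f$, with $r$ an integer. Each $y$-derivative of $g$ is $f$ times a polynomial in ratios of the type in (A.20). Therefore
$$
\sup_y g\le\int|\partial_{y_1}\cdots\partial_{y_d}g|\,dy\le P(x).
$$
With (A.19), this gives $|\partial f|\le P(x)$. Taking $r$ large, it also gives $F\le C_\eta e^{\eta\Phi}$ for every $\eta>0$.

Under (D1), put $V(x)=\exp\{c_0(1+|x|^2)^{(1+\beta)/2}\}$ with $c_0>0$ small. By (A.19), (A1) holds with $\Lambda=CV$.

Under (D2), diffusions with different parameters agree until they reach a fixed ball. Hence $\|f_\theta-f_{\theta'}\|_{L_1}\le Ce^{-c|x|^2}$. The densities are uniformly Lipschitz in $y$, so the same bound holds pointwise with a smaller $c$. Their $\theta$-derivatives of all orders are bounded, so finite differences give $|\nabla^jf_\theta|\le Ce^{-c|x|^2}$ for $1\le j\le3$, again with a smaller $c$.

Thus $F\le Ce^{-c|x|^2+C\Phi}$. A weighted geometric mean of this bound and $C_\eta e^{\eta\Phi}$ gives
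$$
\int(F+F^8)f_\theta\,dy\le Ce^{-c|x|^2}. \tag{A.21}
$$
So (A1) holds with $\Lambda=Ce^{-L|x|}$, for any $L$.

*Assumption (A2).* We find $V\ge0$ and a ball $\mathsf B$ with
$$
\int V(y)f_\theta(y|x)\,dy\le V(x)-c\Lambda(x)+C1_{\mathsf B}(x). \tag{A.22}
$$

Under (D1), Itô's formula gives geometric drift inequalities for $V$ and $V^2$ when $c_0$ is small. These imply (A.22) and $\sup_k\mathbb EV(X_k)^2<\infty$. Also $S_n\ge n$.

Under (D2), (A.19) shows that $|X_1|\le|x|-1$ has probability bounded below when $|x|\ge2$. So $\mathbb Ee^{-L|X_1|}\ge2e^{-L|x|}$ for such $x$, if $L$ is large. Then $V=1-e^{-L|x|}$ satisfies (A.22), and the conditional variance of $V(X_k)$ is at most $C\Lambda_k$. Outside a fixed ball the dynamics are those of a recurrent diffusion, whatever the $\eta_k$. The process therefore returns to that ball at arbitrarily large times. Each return has probability bounded below of being followed by a visit to a slightly larger ball at the next integer time. Hence $S_n\to\infty$.

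In both cases, sum (A.22) along the path. By the argument of Lemma A.1, the martingale term is at most $\eta S_n+\Upsilon$ for any fixed $\eta>0$, with $\Upsilon$ uniformly bounded in probability. We obtain
$$
S_n\le C\,\#\{k\le n:X_{k-1}\in\mathsf B\}+\Upsilon .
$$
By nondegeneracy, $\mathsf B$ can be enlarged so that $\int_{\mathsf B}\mathcal I(y)dy$ is positive definite. By (A.19), $\mathcal I(X_k)1_{\mathsf B}(X_k)$ has conditional mean at least $c1_{\mathsf B}(X_{k-1})\mathrm{Id}$ and conditional variance at most $C\Lambda_k$. Summing these terms in the same way proves (A2).

*Assumption (A3).* We use a simulated density estimate, as in [7]. Put $\eta=\varepsilon^{16}$. Draw $\lceil\eta^{-8-4d}\rceil$ points from $f_\theta(\cdot|x)$. Let $\hat f_\theta$ be the proportion that fall in $y+[0,\eta^4]^d$, divided by $\eta^{4d}$. The derivative bounds and Rosenthal's inequality give $\|\hat f_\theta-f_\theta\|_{L_8}\le\eta^4P(x)$, uniformly in $y$.

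Let $\hat g$ be the vector of forward differences of $\hat f$ in $\theta$, with step $\eta^2$. Then $\|\hat g-\nabla f_\theta\|_{L_8}\le\eta^2P(x)$. Setting $h=\hat g/\max(\hat f_\theta,\eta)$, we obtain
$$
\big\|h-\nabla f_\theta/\max(f_\theta,\eta)\big\|_{L_8}\le\eta P(x).
$$
The truncated score $\nabla f_\theta/\max(f_\theta,\eta)$ has norm at most $F$, and differs from the score by at most $F1_{\{f_\theta<\eta\}}$. By (A.19),
$$
\int f_\theta1_{\{f_\theta<\eta\}}\,dy\le\eta^{1/2}\int f_\theta^{1/2}\,dy\le C\eta^{1/2}.
$$
So the mean square error of $h$ is at most $C\varepsilon^4\{P(x)+(\int F^4f_\theta\,dy)^{1/2}\}$.

Under (D1) this proves (A3), after enlarging the constant in $\Lambda$. Under (D2), use this $h$ when $e^{-L|x|}\ge\varepsilon^2$, and use $h=0$ otherwise. In the first case the mean square error is at most $C\varepsilon^4\le C\varepsilon^2e^{-L|x|}$. In the second, (A.21) bounds it by $Ce^{-2L|x|}\le C\varepsilon^2e^{-L|x|}$. The moment bound in (A3) follows in the same way.

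Each evaluation of $h$ uses $O(\varepsilon^{-16(8+4d)})$ draws, and step $k$ uses $m_k+1$ evaluations. This gives the stated cost. ∎
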